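# The Optimal Incentive Gap in Real-Time Collaborative Inference with Unknown Monotone Valuations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In vertical federated learning (VFL), a party can steer predictions by misreporting her local embeddings. Xing, Zheng and Wu proposed to test the distribution of uploads and penalize deviations, so that truth-telling approaches an equilibrium as the number $N$ of inference rounds grows. We determine how close to an equilibrium it can get. In our model, embeddings are independent with known priors, and each party has an unknown valuation that increases with a continuously distributed score of her embedding. Strategies may depend on history, and the server must predict immediately from the uploads alone.

We prove that any mechanism whose allocations keep a constant positive correlation with a party's scores lets her gain total utility $\tilde\Omega(N^{-1/2})$ for some valuation. Exact truthfulness is therefore impossible. Under a regularity condition, we match this bound and obtain the trade-off with accuracy. If $D$ predictions may be altered, where $D$ lies between $\sqrt N\,\mathrm{polylog}\,N$ and a small constant times $N$, the optimal total gain is $\tilde\Theta(D^{-1/2})$. In particular, altering a small fixed fraction of predictions gives an optimal per-round gap of $\tilde\Theta(N^{-3/2})$.

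**CCS CONCEPTS:** Theory of computation → Algorithmic game theory and mechanism design.

**KEYWORDS:** Collaborative Inference; Mechanism Design without Money; Lower Bounds; Vertical Federated Learning

## 1 INTRODUCTION

VFL allows organizations holding different features of the same users to make joint predictions. At inference time, each party uploads a local embedding and the server aggregates the uploads. When the prediction decides something valuable, such as which item to display, the parties have reasons to lie.

Xing, Zheng and Wu [1] showed that constraining the distribution of uploads removes these reasons under suitable conditions. One of their results [1, Theorem 5.3] is especially robust. If a party's value for a user increases with the allocation that this user's embedding earns, then truth-telling is exactly optimal under the constraint, *whatever her valuation is*. This matters because a server can estimate the distribution of embeddings, but rarely knows what a display is worth to another organization.

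The constraint cannot be enforced exactly, so [1] replaces it with two-sample tests and penalties. The resulting guarantee [1, Theorem 5.4] is asymptotic: a fixed manipulation strategy gains $o(N)$ over $N$ rounds. Its penalty function may also depend on the utilities. Can a better mechanism restore exact truthfulness for all monotone valuations? If not, how small can the gain be?

Statistical tests suggest the answer $\sqrt N$, since a party can hide that many lies in sampling noise. We show that the answer is $1/\sqrt N$. The server can record the noise and offset it in later rounds, for all valuations at once. However, offsetting the noise creates new noise, and below the scale $N^{-1/2}$ this feedback is unstable. Our lower bound shows that every real-time mechanism meets this obstacle.

Our contributions, in the model of Section 3, are as follows.

- We prove that every mechanism with constant informativeness admits a total gain of $\Omega(N^{-1/2}/\ln^7N)$. No assumption is made on its tests, penalties or computation.
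- For regular instances, we construct a mechanism that alters an arbitrarily small fixed fraction of predictions and limits each party's total gain to $O(N^{-1/2}\ln^{9/2}N)$.
- For these instances, we determine the optimal gain $\tilde\Theta(D^{-1/2})$ when the expected number $D$ of altered predictions is between $\sqrt N\,\mathrm{polylog}\,N$ and a small constant times $N$. Within a polylogarithmic window around $D=\sqrt N$, the optimal gain falls from $\tilde\Omega(N^{1/2})$ to $\tilde O(N^{-1/4})$.

## 2 RELATED WORK

Constraining the distribution of reports originates with Jackson and Sonnenschein [2], and Ball and Kattwinkel [3] study its finite-sample decision error. Christoforou et al. [4] combine quantile reports with replacement by random draws, and prove truthfulness assuming a perfect goodness-of-fit test.

Several online allocation mechanisms have total incentive gap $\tilde O(\sqrt N)$. They include the artificial currencies of Gorokh et al. [5], the test-based mechanism of Yin et al. [6], which also learns the prior, and the budgeted mechanism of Lin et al. [7], which needs no knowledge of valuations. When the distribution of cardinal values is known, exact incentive compatibility is attainable by adjusting future allocations [8, 9]. We borrow this promised-utility idea, but must keep a continuum of promises with one allocation rule.

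The closest work on unknown preferences concerns ranking. Chakraborty and Harbaugh [10] and Frankel [11] show that simultaneous decisions can be ranked truthfully under complementarity conditions. Frankel also obtains sequential quotas and budgets for particular classes of preferences. To our knowledge, neither a polynomial lower bound at constant distortion nor a vanishing total gain was known for immediate decisions with arbitrary monotone valuations.

Two proof ideas have familiar sources. Smoothing between successive corrections follows the spirit of Nash–Moser iteration [12]. Our round-by-round decomposition of a deviation's gain is a form of the performance difference lemma [13].

## 3 PRELIMINARIES

There are $M$ parties and $N$ rounds. In each round, party $i$ observes a Euclidean embedding $t_i\sim f_i$, independently across parties and rounds. The trained model predicts $h_0(t_1,\dots,t_M)$. A prediction $y$ gives party $i$ an amount $x_i(y)\in[0,1]$ of a valuable item. The server knows $f_i$, $h_0$ and $x_i$.

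The *score* of $t_i$ is $\mathbb E_{t_{-i}}[x_i(h_0(t_i,t_{-i}))]$. We assume that its distribution has no atoms, and call its quantile $z\in[0,1]$ the *rank* of $t_i$. The rank is uniform, and the score almost surely equals $g_i(z)$ for a strictly increasing *allocation curve* $g_i$. Uploads in the exceptional null set are replaced by a fixed ordinary embedding.

Party $i$ receives utility $v(z)x_i(y)$ in a round, where $z$ is her true rank. Her *valuation* $v:[0,1]\to[0,1]$ is non-decreasing and unknown to the server. This is the continuous counterpart of the monotone linear utilities in [1, Theorem 5.3].

A *mechanism* announces each prediction as a randomized function of the uploads received so far. A *strategy* chooses each upload using the party's current embedding and her past observations. We measure a mechanism by three quantities.

- Its **gain** $G$ is the supremum, over parties, valuations and strategies, of the increase in expected *total* utility over truth-telling when the others are truthful. Thus $G=0$ means that truth-telling is a Bayesian Nash equilibrium (BNE) for all valuations.
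- Its **distortion** is the expected number of rounds in which the prediction differs from that of $h_0$, under truth-telling.
- Its **informativeness** for party $i$ is the covariance between her rank and her allocation under truth-telling, averaged over rounds. It is at most $1/8$. For the unmodified model it equals
$$\gamma_i=\int_0^1g_i(u)\,(u-\tfrac12)\,du>0.$$

Let $G^*(N,D)$ be the infimum of $G$ over mechanisms with distortion at most $D$. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\ln N$, with the instance held fixed.

## 4 LIMITS OF TRUTHFUL INFERENCE

A mechanism that ignores the uploads is exactly truthful. Our first result shows that any positive informativeness has a price. All proofs are in Appendix A.

**Theorem 4.1.** *For every $\gamma\in(0,1/8]$ there is $c>0$ such that, for all $N\ge2$, every mechanism with informativeness at least $\gamma$ for some party has*
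$$G\ge \frac{c}{\sqrt N\,\ln^7N}.$$

For example, let two parties have uniform scalar embeddings, and let $h_0$ display the item of the party with the larger one. Then $g_i(u)=u$ and $\gamma_i=1/12$. For any common strictly increasing valuation, $h_0$ maximizes total utility, and replacing an embedding by a random draw strictly hurts its owner. Restricting to strictly increasing valuations does not change the supremum defining $G$. Hence the bound holds even under the Pareto efficiency and feasibility conditions of [1, Theorem 5.4], provided the mechanism is not tuned to the valuation.

To prove Theorem 4.1, we consider a party who values only ranks above a threshold $\theta$. If she cannot gain much, then moving a report across $\theta$ must cost her about as much in the future as it earns now. This gives an approximate identity for slightly tilted report distributions, which remains valid for complex tilts. Averaging over suitable complex tilts cancels the mechanism's response to history and isolates its informativeness.

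Applying the theorem to the last $O(D)$ rounds gives the dependence on distortion.

**Theorem 4.2.** *For each party $i$ there is $c>0$, depending only on $\gamma_i$, such that:*

1. *If $2\le D\le\gamma_iN$, then $G^*(N,D)\ge c\,D^{-1/2}/\ln^7D$.*
2. *If $N$ is large enough and $D\le c\sqrt N/\ln N$, then $G^*(N,D)\ge c\sqrt N/\ln N$.*

## 5 METHODOLOGY

We now match the first bound, on a range of $D$ that the second bound shows to be nearly maximal.

**Definition 5.1.** *An instance is regular if, for each party $i$, the curve $g_i$ is twice continuously differentiable with positive derivative on $[0,1]$, and the server can announce predictions $y_i^+,y_i^-$ with $x_i(y_i^+)=1$ and $x_i(y_i^-)=0$.*

The example in Section 4 is regular.

### 5.1 Theoretical Basis

Every valuation is, almost everywhere, a mixture of thresholds $\mathbf 1[z>\theta]$ with total weight at most one. It therefore suffices to deter every threshold.

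Suppose a reported rank $z'$ earns the allocation $X(z')=p(z')+\rho(z')$, where $p$ is Lipschitz and increasing and $\rho$ is small. Define the *credit* of this report as
$$w_\theta(z')=(1-\theta)p(\theta)+\mathbf 1[z'>\theta]\,\big(X(z')-p(\theta)\big).$$
Expected credit equals expected utility under truth-telling, and nearly bounds it from above under any strategy. Our aim is to make total credit independent of the reports.

For reports $z'_1,\dots,z'_k$, set
$$\mu=\sum_{r\le k}\delta_{z'_r}-k\cdot\mathrm{Leb},\qquad B(u)=\mu((u,1]),\qquad P(u)=\int_{(u,1]}\rho\,d\mu .$$
Writing $p(z')-p(\theta)=\int_\theta^{z'}p'$ and applying Fubini's theorem gives
$$\sum_{r\le k}w_\theta(z'_r)=k\int_\theta^1X+\int_\theta^1p'B+P(\theta).\tag{1}$$

So subtracting $p'B/n$ from the allocation rule for $n$ later rounds cancels the main fluctuation, for every $\theta$ simultaneously.

This correction is as rough as a Brownian path, and cannot all be included in the next $p$. For phases of length about $n$, we include only its interpolation at scale $n^{-1/2}$. The remainder, of size about $n^{-3/4}$, goes into $\rho$. It lets the party gain about $n^{-3/4}$ on a fraction $n^{-3/4}$ of the rounds, or $n^{-1/2}$ in total.

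### 5.2 Settlement Mechanism

Let $\lambda=300\ln N$ and $T=\lceil2\log_2N\rceil$. Choose an integer $m\ge\lambda^2\sqrt N$ with $(T+1)m\le N/2$. Phase $j$ has length $n_j$ and uses the trained model with probability $s_j$. The phases occur in the following order.

- *Main phases.* Take the largest $k$ with $(2^k-1)m\le N-(T+1)m$. Use lengths $2^{k-1}m,\dots,2m,m$, adding all leftover rounds to the first. Set $s_j=1-\lambda^2/\sqrt{n_j}$.
- *Cooling phases.* Use $T$ phases of length $m$, with $s_j=\frac12,\frac14,\dots,2^{-T}$. Let $J$ be the index of the last one.
- *Deposit phase.* Use one phase of length $m$, with $s_{J+1}=0$.

Each party has her own correction functions $q_j,\rho_j$, which are zero for $j=1$ and $j=J+1$. Omitting the party index, put
$$\bar g_j=s_jg+\frac{1-s_j}{2M},\qquad p_j=\bar g_j+q_j,\qquad X_j=p_j+\rho_j .$$
Let $\Pi_j$ denote piecewise linear interpolation on $\lceil\sqrt{n_j}\rceil$ equal cells of $[0,1]$. Derivatives at breakpoints are one-sided. Within phase $j$, we compute $\mu,B,P$ from the party's reports in that phase, using $\rho=\rho_j$.

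> **Algorithm 1: Settlement Mechanism**
>
> All parties start active. In phase $j$:
>
> 1. **Predict.** In each round, with probability $s_j$, apply $h_0$ after replacing inactive parties' uploads by fresh draws from their priors. Otherwise choose a party $i$ uniformly. If she is inactive, announce $y_i^-$. If she is active and reports rank $z'$, announce $y_i^+$ with probability
> $$\frac12+\frac{M\,(q_j+\rho_j)(z')}{1-s_j},$$
> and $y_i^-$ with the remaining probability.
>
> 2. **Test** (if $j\le J$). After each round, permanently deactivate an active party unless, for every interval $I\subseteq[0,1]$ and both $\omega\in\{1,\rho_j\}$,
> $$\Big|\int_I\omega\,d\mu\Big|\le\lambda\|\omega\|_\infty\Big(\sqrt{n_j|I|}+1\Big).\tag{2}$$
>
> 3. **Settle** (if $j\le J$). At the end of the phase, compute each active party's debt $d_j=p_j'B-(\Pi_jP)'$. If $j<J$, set
> $$q_{j+1}=-\frac{s_j\,\Pi_j(g'B)}{n_{j+1}},\qquad \rho_{j+1}=-\frac{d_j}{n_{j+1}}-q_{j+1}.$$

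Deactivation is the penalty used in [1]. Here it only has to deter large deviations, which forfeit the deposit. Small deviations are repaid through settlement, and the cooling phases make the last unpaid debt negligible.

**Theorem 5.2.** *For every regular instance there is $C$ such that, for all large $N$ and $C\sqrt N\ln^3N\le D\le N$, Algorithm 1 with a suitable $m$ has distortion at most $D$ and gain at most $CD^{-1/2}\ln^{9/2}N$.*

Together with Theorem 4.2, this determines the optimum.

**Corollary 5.3.** *For a regular instance and $C\sqrt N\ln^3N\le D\le N\max_i\gamma_i$,*
$$G^*(N,D)=\tilde\Theta(D^{-1/2}).$$

## 6 DISCUSSION

The lower bound needs both immediate predictions and strategies that vary with history. Two ranking rules, in the spirit of [10, 11], show this for a single strategic party.

First, if predictions can wait, the server can process rounds in pairs and give the item to the higher report. This is informative and exactly truthful.

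Second, suppose the party must apply one fixed reporting kernel independently in all rounds, as in [1]. In round $r$, allocate $k/(r+1)$ when the current report is the $k$-th smallest so far, breaking ties at random. By exchangeability, her expected utility in this round is the expected average of value times allocation over the first $r$ reports, ranked together. By rearrangement, truth-telling maximizes it. Restricting to fixed kernels therefore hides the obstruction entirely.

Our lower bound uses step valuations or steep approximations to them. The optimal rate for valuations with a fixed Lipschitz constant remains open, as do the exact logarithmic factors. Our upper bound assumes known priors, and its constants are not intended for deployment.

## 7 CONCLUSION

With independent embeddings, known priors and unknown monotone valuations, no informative real-time mechanism makes truth-telling an exact BNE against history-dependent strategies. For regular instances and a small fixed fraction of altered predictions, the per-round gap can be reduced to $N^{-3/2}$, and no further, up to logarithmic factors.

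## A PROOFS OF RESULTS

### A.1 Proof for Theorem 4.1

Fix the party, and let the others be truthful. She can report any rank by uploading a draw from her prior conditioned on that rank. Let $X_r(z_1,\dots,z_r)\in[0,1]$ be her expected allocation in round $r$ after such reports. We write $X_r(u)$ for $X_r(z_1,\dots,z_{r-1},u)$.

We prove the theorem for an arbitrary measurable sequence $(X_r)$, viewed as a one-player game. Its gain, which we now call $G$, is at most that of the original mechanism. Unless indicated otherwise, $\mathbb E$ refers to independent uniform $z_1,\dots,z_N$. The hypothesis is
$$\sum_r\mathbb E\big[X_r(z_r)(z_r-\tfrac12)\big]\ge\gamma N.\tag{3}$$

Constants may depend on $\gamma$. We may assume that $N$ is large, because running $k$ independent copies in sequence preserves (3) and multiplies the gain by at most $k$. Put
$$\Lambda=10\ln N,\qquad \bar G=\max(G,1/N),\qquad \varepsilon=\Lambda\sqrt{\bar G},\qquad \ell=2\sqrt{\bar G/N}.$$
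We may also assume $\varepsilon\le1$, since otherwise $G>\Lambda^{-2}$.

Call $\psi:[0,1]\to\mathbb C$ *small* if
$$\int\psi=0,\qquad\|\psi\|_\infty\le\frac1\Lambda,\qquad\|\psi\|_2\le\frac1{\Lambda\sqrt N}.$$

**Lemma A.1.** *Let each $\psi_r$ be small and determined by $z_{<r}$, and let $L_r=\prod_{k\le r}(1+\psi_k(z_k))$. For every random variable $0\le Y\le2N^2$,*
$$\mathbb E[|L_r|Y]\le e\,\mathbb EY+O(N^{-8}),\qquad \mathbb EY\le e\,\mathbb E[|L_r|Y]+O(N^{-8}).$$

*Proof.* For $|\zeta|\le1/\Lambda$ we have $|1+\zeta|^{\pm\Lambda}\le1\pm\Lambda\operatorname{Re}\zeta+C\Lambda^2|\zeta|^2$. Successive conditioning gives $\mathbb E|L_r|^{\pm\Lambda}\le(1+C/N)^N=O(1)$. Hence both $\mathbb E[|L_r|;\,|L_r|>e]$ and $\mathbb P(|L_r|<1/e)$ are $O(e^{-\Lambda})=O(N^{-10})$. Split the expectations on these events. □

The next lemma shows that allocation rules cannot oscillate much. Extend $X_r(u)$ by $0$ for $u<0$ and by $1$ for $u>1$, and define
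$$o_r(\theta)=\int_{|u-\theta|\le\ell}|X_r(u)-X_r(\theta)|\,du .$$

**Lemma A.2.** $\displaystyle\int_0^1\sum_r\mathbb E\,o_r(\theta)\,d\theta\le32\bar G$.

*Proof.* Fix $d>0$ and the valuation $\mathbf 1[z>\theta]$. In each round, let the party exchange the reports $u$ and $u+d$ whenever $u\in(\theta-d,\theta]$ and $X_r(u)>X_r(u+d)$. This inequality forces both points into $[0,1]$. The exchange preserves measure, so the reports remain independent and uniform. Computing her gain gives
$$\sum_r\mathbb E\int_{\theta-d}^\theta\big(X_r(u)-X_r(u+d)\big)_+du\le G.$$
Integrating over $\theta\in[0,1]$ yields $\sum_r\mathbb E\int_{\mathbb R}(X_r(u)-X_r(u+d))_+du\le G/d$. Also $\int_{\mathbb R}(X_r(u+d)-X_r(u))\,du=d$. Therefore
$$\Delta(d):=\sum_r\mathbb E\int_{\mathbb R}|X_r(u+d)-X_r(u)|\,du\le Nd+2G/d.$$
For $0\le d\le\ell$, the triangle inequality gives $\Delta(d)\le\Delta(\ell)+\Delta(\ell+d)\le3N\ell+4G/\ell$. The integral in the lemma is thus at most $6N\ell^2+8G\le32\bar G$. □

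For a fixed small $\psi$, take $\psi_r=\psi$ in $L_r$ and define
$$a(\theta)=\int_\theta^1\psi,\qquad \bar X_\psi(u)=\sum_r\mathbb E[L_{r-1}X_r(u)],$$
$$A_\psi(\theta)=\int_\theta^1\bar X_\psi(1+\psi)-a(\theta)\bar X_\psi(\theta).$$
Since $\mathbb E|L_r|^2\le e^{1/\Lambda^2}$, we have $|\bar X_\psi|\le2N$.

**Lemma A.3.** *There is a function $R$ with $\int_0^1R\le C\sqrt{\bar G}/\Lambda$ such that $|A_\psi(\theta)-A_0(\theta)|\le R(\theta)$ for every small $\psi$ and every $\theta$.*

*Proof.* Fix $\theta$, and let
$$S=\sum_r\mathbf 1[z_r>\theta]X_r(z_r),\qquad \Gamma_r=\mathbb E[\psi(z_r)S\mid z_{<r}]-a(\theta)X_r(\theta).$$
Because $X_r$ does not depend on later reports, $\mathbb E[L_NS]=\int_\theta^1\bar X_\psi(1+\psi)$. Telescoping $L_N-1=\sum_rL_{r-1}\psi(z_r)$ gives
$$A_\psi(\theta)-A_0(\theta)=\sum_r\mathbb E[L_{r-1}\Gamma_r].\tag{4}$$

First suppose that $\psi$ is real. Consider the following strategy for the valuation $\mathbf 1[z>\theta]$. Evaluate $\Gamma_r$ and $o_r(\theta)$ on the past reports. Set $\sigma_r=\operatorname{sign}\Gamma_r$ if $\varepsilon|\Gamma_r|>2o_r(\theta)$, and $\sigma_r=0$ otherwise. Then report the image of the true rank under the increasing map that sends the uniform law to the density $\nu_r=1+\sigma_r\varepsilon\psi$.

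Let $Q$ be the law of the reports, and let $\theta_r$ be the image of $\theta$. We have $\int_\theta^{\theta_r}\nu_r=\sigma_r\varepsilon a(\theta)$. Since $\frac12\le\nu_r\le2$ and $|a(\theta)|\le\|\psi\|_2$, it follows that $|\theta_r-\theta|\le\ell$.

Her expected utility is $\mathbb E_QS-\sum_r\mathbb E_Q\int_\theta^{\theta_r}X_r\nu_r$. Telescoping the density of $Q$ as in (4), her gain equals
$$\sum_r\mathbb E_Q\Big[\sigma_r\varepsilon\Gamma_r-\int_\theta^{\theta_r}\big(X_r(u)-X_r(\theta)\big)\nu_r(u)\,du\Big].$$
By the choice of $\sigma_r$,
$$G\ge\mathbb E_Q\sum_r\big(\varepsilon|\Gamma_r|-2o_r(\theta)\big)_+ .$$
As $|\Gamma_r|\le2N$, Lemma A.1 transfers this bound to the uniform law:
$$\sum_r\mathbb E|\Gamma_r|\le\frac C\varepsilon\Big(\bar G+\sum_r\mathbb E\,o_r(\theta)\Big).\tag{5}$$

The quantity $\Gamma_r$ is linear in $\psi$, and the real and imaginary parts of a small function are small. So (5) holds for complex $\psi$ after doubling $C$. By (4) and Lemma A.1, we may take $R$ to be a constant multiple of the right side of (5). Lemma A.2 then gives $\int R\le C\bar G/\varepsilon=C\sqrt{\bar G}/\Lambda$. □

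*Proof of Theorem 4.1.* We show that (3) forces $\int R$ to be large. For any Lipschitz $\phi$ with $\phi(0)=0$, Fubini's theorem and $a'=-\psi$ give
$$\int_0^1\phi'A_\psi=\int_0^1\bar X_\psi\,\big(\phi-(a\phi)'\big).\tag{6}$$

**Test functions.** Set
$$\tau=\frac\gamma8,\quad \alpha_0=\frac\tau{2\Lambda\sqrt N},\quad w=\frac{\gamma\alpha_0}{16},\quad K=\lceil\ln N\rceil,\quad H=\frac{\pi(K+1)}w,\quad \beta_0=\frac1{2\Lambda\sqrt NH}.$$
By counting dimensions, some real combination $\phi_0$ of the functions $\sin(\pi ku/w)$, $1\le k\le K+1$, has unit norm in $L^2[0,w]$ and is orthogonal to all polynomials of degree below $K$. Extend it by zero. Orthogonality of the sines, and of the cosines, gives
$$\|\phi_0'\|_2\le H,\qquad\|\phi_0'\|_\infty\le H\sqrt{2(K+1)/w}.$$

Let $\phi_j(u)=\int_0^u\phi_{j-1}$ for $1\le j\le K$. The vanishing moments keep each $\phi_j$ supported on $[0,w]$, and $\|\phi_j\|_2\le w^j$. For complex $\alpha$ with $|\alpha|=\alpha_0$, put $\Phi_\alpha=\sum_{j=0}^K\alpha^{-j}\phi_j$. Since $w/\alpha_0=\gamma/16$,
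$$\Phi_\alpha-\alpha\Phi_\alpha'=\alpha^{-K}\phi_K-\alpha\phi_0',\qquad \|\Phi_\alpha-\phi_0\|_2\le\frac\gamma8,\qquad\|\Phi_\alpha'\|_1\le2H\sqrt w.\tag{7}$$

**Tilts.** Let
$$\chi(\theta)=\min\{1,\ \theta/\tau,\ (1-\theta)/\tau\},\qquad W(y)=\big(y(1-y)/2-\tau\big)_+ .$$
The support of $W$ lies in $[2\tau,1-2\tau]$. For $y$ in this support, $|\alpha|=\alpha_0$ and $|\beta|=\beta_0$, take
$$a(\theta)=\alpha\chi(\theta)+\beta\phi_0(\theta-y),\qquad\psi=-a'.$$
For large $N$, the function $a$ vanishes at both endpoints and $\psi$ is small. Also $\chi=1$ on $[y,y+w]$. Substituting $\phi=\Phi_\alpha(\cdot-y)$ into (6) yields
$$\int\Phi_\alpha'(\theta-y)A_\psi(\theta)\,d\theta=\int\bar X_\psi(\theta)\Big[\alpha^{-K}\phi_K-\alpha\phi_0'-\beta(\phi_0\Phi_\alpha)'\Big](\theta-y)\,d\theta.\tag{8}$$

Multiply (8) by $W(y)/\beta$, integrate over $y$, and average $\alpha$ and $\beta$ independently over their circles. We use repeatedly that $\bar X_\psi$ is a polynomial in $(\alpha,\beta)$.

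**The left side.** The average of $1/\beta$ is zero, so we may subtract $A_0$ from $A_\psi$. By (7) and Lemma A.3, the result has modulus at most
$$C\beta_0^{-1}H\sqrt w\int R\ \le\ C\sqrt N\,H^2\sqrt{w\bar G}\ \le\ CN^{5/4}(\ln N)^{7/2}\sqrt{\bar G}.\tag{9}$$

**The right side.** The first term has modulus at most $2N\beta_0^{-1}(\gamma/16)^K=o(1)$, because $(\gamma/16)^K\le N^{-4}$. The second term averages to zero over $\alpha$.

In the third term, averaging over $\beta$ replaces $\bar X_\psi$ by $\bar X_{-\alpha\chi'}$, which does not depend on $y$. This term is therefore the average over $\alpha$ of
$$-\int\bar X_{-\alpha\chi'}\cdot\big(W'*(\phi_0\Phi_\alpha)\big).$$
We have $|\bar X_{-\alpha\chi'}|\le2N$, $|W'|\le\frac12$, and $\|\phi_0(\Phi_\alpha-\phi_0)\|_1\le\gamma/8$. So replacing $\Phi_\alpha$ by $\phi_0$ changes the expression by at most $\gamma N/8$. Averaging over $\alpha$ then gives $-\int\bar X_0\,(W'*\phi_0^2)$.

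The function $\phi_0^2$ is a probability density on $[0,w]$, the total variation of $W'$ is at most $2$, and $0\le\bar X_0\le N$. Hence this last expression is within $2wN$ of $-\int\bar X_0W'$. Finally, $-W'(u)=u-\frac12$ outside a subset of $[0,1]$ of measure at most $8\tau$, on which $W'=0$. By (3),
$$-\int\bar X_0W'\ge\gamma N-4\tau N=\gamma N/2.$$

Thus the right side has modulus at least $\gamma N/4$ for large $N$. Comparison with (9) gives $\bar G\ge cN^{-1/2}\ln^{-7}N$. For large $N$ this exceeds $1/N$, so $\bar G=G$. □

### A.2 Proof for Theorem 4.2

Use the functions $X_r$ from A.1, and set $Y=\sum_r|X_r(z_r)-g_i(z_r)|$. Distortion at most $D$ implies $\mathbb EY\le D$.

For part 1, let $n=\lceil D/\gamma_i\rceil\le N$. Average the last $n$ functions $X_r$ over the first $N-n$ reports. The resulting $n$-round game has gain at most $G$, because the party can be truthful in the first $N-n$ rounds and then ignore that history. Its total covariance is at least $\gamma_in-D/2\ge\gamma_in/2$. Apply A.1 with horizon $n$.

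For part 2, let $v\equiv1$, and report independently with density $1+\psi$, where $\psi(u)=(u-\frac12)/(\Lambda\sqrt N)$. By Lemma A.1, the gain is at least
$$N\int g_i\psi-\mathbb E[L_NY]-\mathbb EY\ \ge\ \frac{\gamma_i\sqrt N}{\Lambda}-(e+1)D-o(1).\qquad\square$$

### A.3 Proof for Theorem 5.2

We return to the notation of Section 5. Fix a party, and choose $K$ with $1/K\le g'\le K$ and $|g''|\le K$. Constants depend only on the instance, and $N$ is large. The schedule satisfies, for $j<J$,
$$n_{j+1}\le n_j\le6n_{j+1},\qquad s_j\le2s_{j+1},$$
as well as $s_J\le N^{-2}$ and
$$\sum_{j\le J}s_jn_j^{-1/2}\le Cm^{-1/2}.\tag{10}$$

**Lemma A.4.** *A truthful party is deactivated with probability at most $4N^{-6}$.*

*Proof.* Condition on the earlier phases, which fixes $\rho_j$. Put $\lambda'=\lambda/10$. For an interval with endpoints in $n_j^{-1}\mathbb Z$, Bernstein's inequality shows that (2), with $\lambda'$ in place of $\lambda$, fails at a given time with probability at most $2e^{-0.3\lambda'}=2N^{-9}$. There are at most $2N^3$ choices of time, weight and such an interval.

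If all these inequalities hold, each cell of length $1/n_j$ contains at most $1+2\lambda'$ reports. An arbitrary interval is a grid interval together with at most two pieces of cells. These pieces contribute at most $(4+4\lambda')\|\omega\|_\infty$, so (2) holds. □

**Lemma A.5.** *There is a constant $C_1\ge1$ such that, with $\eta_j=C_1\lambda^2n_j^{-3/4}$, a party active at the start of phase $j\le J$ has*
$$\|q_j\|_\infty\le Cs_j\lambda n_j^{-1/2},\qquad\|q_j'\|_\infty\le Cs_j\lambda n_j^{-1/4},\qquad\|\rho_j\|_\infty\le s_j\eta_j .$$
*If she completes the phase active, then $\|d_j\|_\infty\le Cs_j\lambda\sqrt{n_j}$.*

*Proof.* The displayed bounds are trivial for $j=1$. Suppose that phase $j$ is completed, and write $n=n_j$. By (2), $\|B\|_\infty\le2\lambda\sqrt n$. On each interpolation cell, the oscillations of $B$, $g'B$ and $P$ are at most
$$2\lambda n^{1/4},\qquad4K\lambda n^{1/4},\qquad2\lambda n^{1/4}\|\rho_j\|_\infty,\tag{11}$$
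respectively. Cells have length at least $1/(2\sqrt n)$. This gives both bounds on $q_{j+1}$, with constants independent of $C_1$. Next,
$$-n_{j+1}\rho_{j+1}=s_j\big(g'B-\Pi_j(g'B)\big)+q_j'B-(\Pi_jP)',$$
so
$$\|\rho_{j+1}\|_\infty\le Cs_j\lambda^2n^{-3/4}+C\lambda n^{-1/4}\|\rho_j\|_\infty .$$
Since $\lambda n^{-1/4}\to0$ uniformly in $j$, the induction closes for a sufficiently large $C_1$. The bound on $d_j$ follows from its definition and the same estimates. □

It follows that $|q_j+\rho_j|\le C\lambda n_j^{-1/2}\le(1-s_j)/(2M)$, so the probabilities in Algorithm 1 are valid. It also follows that
$$s_j/(2K)\le p_j'\le2Ks_j.\tag{12}$$

*Proof of Theorem 5.2.* Let the other parties be truthful. Given the past, the embeddings used for them in $h_0$ have their prior laws, whether or not they are active. The lotteries in which another party is chosen depend only on that party's reports. Their contribution to our party's expected utility does not depend on her strategy, so we omit it. Her remaining expected allocation is $X_j(z')$ while she is active, and $s_j\int_0^1g$ afterwards.

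Fix a threshold $\theta\in[0,1)$. Let $b_r=\mathbf 1[z_r>\theta]$, where $z_r$ is the true rank.

**Utility and credit.** In an active round of phase $j$, let $w_r=w_\theta(z'_r)$, computed with $p_j$ and $X_j$. Then
$$b_rX_j(z'_r)=w_r+\big(b_r-(1-\theta)\big)p_j(\theta)+e_r,$$
where
$$e_r=\big(b_r-\mathbf 1[z'_r>\theta]\big)\big(X_j(z'_r)-p_j(\theta)\big).$$
The middle term has conditional mean zero. In an inactive round, set $w_r=(1-\theta)s_j\int_0^1g$ and $e_r=0$. Her expected utility is then $\mathbb E\sum_r(w_r+e_r)$.

The term $e_r$ vanishes under truth-telling, and also throughout the deposit phase. In general, (12) and Lemma A.5 give
$$e_r\le s_j\eta_j\,\mathbf 1\big[|z'_r-\theta|\le2K\eta_j\big].$$
Up to and including the round in which a test fails, (2) holds with $2\lambda$ in place of $\lambda$. Since $n_j\eta_j\ge\lambda^2$, at most $Cn_j\eta_j$ active reports in phase $j$ fall in this interval. By (10), on every path,
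$$\sum_re_r\le C\sum_{j\le J}s_jn_j\eta_j^2\le C\lambda^4m^{-1/2}.\tag{13}$$

**Paths without deactivation.** Call $\int_\theta^1\bar g_j$ the *nominal credit* of a round in phase $j$, and let $V$ be its total over all rounds. Set $d_0=0$. We have
$$n_j(q_j+\rho_j)=-d_{j-1},\qquad\int_\theta^1d_j=\int_\theta^1p_j'B+\Pi_jP(\theta).$$
By (1), the credit of a completed phase $j\le J$ exceeds its nominal credit by
$$\int_\theta^1d_j-\int_\theta^1d_{j-1}+(P-\Pi_jP)(\theta).\tag{14}$$
By (11), the last term has modulus at most $Cs_j\lambda^3n_j^{-1/2}$. The other terms telescope, and $\|d_J\|_\infty\le C\lambda N^{-3/2}$. The deposit phase gives exactly its nominal credit. Therefore
$$\Big|\sum_rw_r-V\Big|\le C\lambda^3m^{-1/2}.\tag{15}$$

**Paths with deactivation.** Suppose that the test fails after $k$ rounds of phase $j$. By (1) and (14), the excess over nominal credit up to that point is at most
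$$\Big(1-\frac k{n_j}\Big)\int_\theta^1d_{j-1}+\int_\theta^1p_j'B+P(\theta)+C\lambda^3m^{-1/2}.$$
The first two terms are at most $C(1-\theta)\lambda\sqrt N$. Moreover, $|P(\theta)|\le2\lambda\eta_j\big(n_j(1-\theta)+2\big)$. So the excess is at most
$$C(1-\theta)\lambda\sqrt N+C\lambda^3m^{-1/2}.$$
Every later round gives at most its nominal credit, because $(1-\theta)\int_0^1g\le\int_\theta^1g$. The deposit phase falls short by $(1-\theta)m/(2M)$. Since $m\ge\lambda^2\sqrt N$, this loss exceeds $C(1-\theta)\lambda\sqrt N$. Hence $\sum_rw_r\le V+C\lambda^3m^{-1/2}$ on these paths as well.

**Gain and distortion.** Together with (13), these bounds show that every strategy has expected utility at most $V+C\lambda^4m^{-1/2}$. By (15), Lemma A.4 and $|w_r|=O(1)$, truth-telling earns at least $V-C\lambda^3m^{-1/2}$. Mixing over thresholds gives $G\le C\lambda^4m^{-1/2}$.

Under truth-telling, a prediction is altered only if a lottery is used or some party is inactive. The distortion is thus at most
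$$\sum_jn_j(1-s_j)+4MN^{-5}\le C\lambda^2\sqrt N+(T+1)m+1\le C_2\,m\ln N$$
for a constant $C_2$, which we take to be at least $10$. Choose $m=\lfloor D/(C_2\ln N)\rfloor$. For $D$ in the stated range, $m\ge\lambda^2\sqrt N$ and $(T+1)m\le N/2$, as required. The distortion is at most $D$, and $G\le CD^{-1/2}\ln^{9/2}N$. □
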